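# IDENTIFYING THE $\mathcal V$-SPACE OF A CONVEX FUNCTION WITHOUT STRUCTURE INDICES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Daniilidis, Sagastizábal and Solodov showed that, for certain piecewise smooth convex functions, a bundle method reveals the subspace $\mathcal V$ of nonsmoothness at a proximal point, provided the black box names the piece behind each subgradient. They asked whether these names can be dispensed with. We show that they can. For the maximum of finitely many convex functions with locally Hölder gradients, every prox-parameter and almost every prox-center, the covariance matrix of the active subgradients gives $\dim\mathcal V$ after finitely many iterations and $\mathcal V$ in the limit. No transversality is needed. Close to a nondegenerate, strongly transversal minimizer, with Lipschitz gradients and a large prox-parameter, the differences of the active subgradients span a space of the right dimension after only $\dim\mathcal V+1$ calls, and this space converges linearly. With additional calls, we recover $\mathcal V$ at every proximal point of every finite convex function, if either $\dim\mathcal V$ is known or a Hölder condition holds along $\mathcal V^\perp$. That condition covers semialgebraic and $C^2$-partly smooth functions.

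**Key words.** convex minimization, black box, $\mathcal{VU}$-decomposition, bundle method, proximal point, finite identification.

**AMS subject classifications.** 90C25, 65K05, 49J52.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\Re^n} f(x), \tag{1.1}$$

for a finite convex function known through a black box that returns one value and one subgradient per call. Fast methods for (1.1) exploit the $\mathcal{VU}$-decomposition [9], which separates the directions in which $f$ has a kink from those in which it is smooth. Under suitable assumptions proximal points lie on the manifold of smoothness [14], and the algorithm of [15] takes Newton steps along $\mathcal U$ from such points. It therefore needs the two subspaces, and has only the black box from which to obtain them.

The closest result to ours is due to Daniilidis, Sagastizábal and Solodov [7, Theorem 3.2]. They recover $\mathcal V$ asymptotically from the bundle iterations that compute a proximal point, under the following assumptions:

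- $f$ is a selection of convex $C^2$ pieces, each quadratic or with positive definite Hessian;
- the prox-center is near a nondegenerate, strongly transversal minimizer, and the prox-parameter $\mu$ is large;
- the number of positive multipliers stays bounded;
- the black box discloses the index of the piece it uses.

In [7, Section 4.2.2] they leave open whether $\mathcal V$ can be approximated without the indices. As a heuristic they propose $\mathcal V_\gamma$, the span of the differences of the active subgradients.

Later work has mostly used other information about $f$. Bareilles, Iutzeler and Malick [1] and Liu [13] work with an explicit composite representation. Lewis and Wylie [11] do not access the pieces individually, but take the number of active pieces as an input. They suggest estimating it by the numerical rank of a matrix of nearby gradients, with a tolerance left to the user [11, Section 3.5]. Zhang and Sra [16] and Lin and Zhang [12] prove linear convergence of bundle methods with unknown pieces; their aim is minimization rather than identification.

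We answer the question of [7] at three levels. Write $d=\dim\mathcal V$.

1. **The bundle alone suffices** (Theorem 3.2, Corollary 3.5). Let $f$ be a maximum of differentiable convex pieces, or a selection localized as in [7]. If a certain margin is positive, the $d$ leading eigenvectors of the covariance of the active subgradients span $\mathcal V$ in the limit. For Hölder gradients an explicit threshold finds $d$ after finitely many iterations. For Lipschitz gradients the convergence at a fixed prox-center is linear. The margin is positive under the hypotheses of [7]. It is also positive for every $\mu$ and almost every prox-center, with no transversality and no proximity to a minimizer. The theorem applies as well to complete bundle methods, at a minimizer with positive margin.

2. **The heuristic $\mathcal V_\gamma$ is correct for large $\mu$** (Theorem 3.6, Corollary 3.7). Under strong transversality and nondegeneracy, with $L$-Lipschitz gradients, it is correct when $\mu>2L$, and the constant $2$ cannot be lowered. Near the minimizer and for larger $\mu$, its dimension is exact from call $d+1$ onwards. No span of differences of returned subgradients can reach dimension $d$ sooner.

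3. **Extra calls handle all convex functions** (Theorem 4.2). In general the bundle may carry too little information. A short probing step then recovers $\mathcal V$ for any finite convex function, any prox-center and any choice of subgradients, if $d$ is known. Under a Hölder condition along $\mathcal U$ it also finds $d$. No deterministic method finds $d$ for all convex functions (Proposition 4.3).

We write $B_r(y)$ for a closed ball and $P_W$ for the orthogonal projector onto a subspace $W$. The symbols $\operatorname{lin}$, $\operatorname{conv}$ and $\operatorname{ri}$ denote linear hull, convex hull and relative interior. Subspaces are compared through $\Theta(W,W')=\|P_W-P_{W'}\|$, which equals $\|P_{W'^\perp}P_W\|$ when the dimensions agree. The $e$-subdifferential is

$$\partial_e f(p)=\{\gamma:\ f(y)\ge f(p)+\langle\gamma,y-p\rangle-e\ \text{ for all } y\}.$$

The standard deviation of a random variable is denoted by $\operatorname{sd}$.

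## 2 Description of the structure to be identified

### 2.1 Space decomposition and behaviour along $\mathcal U$

Let $f:\Re^n\to\Re$ be convex, $p\in\Re^n$ and $\bar g\in\partial f(p)$. Set

$$\mathcal V(p)=\operatorname{lin}(\partial f(p)-\bar g),\qquad \mathcal U(p)=\mathcal V(p)^\perp,\qquad d=\dim\mathcal V(p). \tag{2.1}$$

We drop the argument $p$ when it is clear. For $u\in\mathcal U$ we have $f'(p;u)=\langle\bar g,u\rangle$, so the restriction of $f$ to $p+\mathcal U$ is differentiable at $p$. Thus

$$\phi(s):=\max\{f(p+u)-f(p)-\langle\bar g,u\rangle:\ u\in\mathcal U,\ \|u\|\le s\}=o(s).$$

We call $f$ *$\mathcal U$-Hölder at $p$* if

$$\phi(s)=O(s^{1+\alpha})\ \text{ as } s\downarrow0,\ \text{ for some }\alpha>0. \tag{2.2}$$

None of our procedures needs to know $\alpha$.

Condition (2.2) holds at every point of a semialgebraic convex function, such as the largest eigenvalue of an affine symmetric matrix map. Indeed, $\phi$ is then semialgebraic, so near $0$ it either vanishes or is asymptotic to a multiple of a power of $s$.

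It also holds if $f$ is $C^2$-partly smooth at $p$ [10]. In that case the active manifold has a parametrization $y(u)=p+u+O(\|u\|^2)$, $u\in\mathcal U$, with $f\circ y$ of class $C^2$. Since $f(p+u)=f(y(u))+O(\|u\|^2)$, we get (2.2) with $\alpha=1$.

**Lemma 2.1. (The $\mathcal U$-component of approximate subgradients)** *The function*

$$\chi(e)=\sup\{\|P_{\mathcal U}(\gamma-\bar g)\|:\ \gamma\in\partial_ef(p)\}$$

*tends to $0$ as $e\downarrow 0$. Under (2.2), $\chi(e)=O(e^{\alpha/(1+\alpha)})$.*

*Proof.* For $\gamma\in\partial_ef(p)$ and $u\in\mathcal U$ with $\|u\|\le s$, we have $\langle\gamma-\bar g,u\rangle\le\phi(s)+e$. Hence $\chi(e)\le(\phi(s)+e)/s$. Take $s=\sqrt e$ for the first claim and $s=e^{1/(1+\alpha)}$ for the second. ∎

### 2.2 Piecewise smooth functions and their margin

Until the end of Section 3 we assume that there are differentiable (hence $C^1$) convex *pieces* $f_0,\dots,f_m:\Re^n\to\Re$ such that, for every $y$,

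$$I(y):=\{j:f_j(y)=f(y)\}\neq\emptyset,\qquad \Gamma(y):=\{f_j'(y):j\in I(y)\}\subset\partial f(y). \tag{2.3}$$

This is automatic for $f=\max_jf_j$. The inclusion is also part of the setting of [7], through the formula for $\partial f$ used there.

Given a direction $u$, some $j\in I(p)$ is active at $p+su$ for arbitrarily small $s>0$, and then $f'(p;u)=\langle f_j'(p),u\rangle$. Therefore $\partial f(p)=\operatorname{conv}\Gamma(p)$.

For small $u\in\mathcal U$ we have $f(p+u)=f_j(p+u)$ for some $j\in I(p)$, and $\langle f_j'(p),u\rangle=\langle\bar g,u\rangle$. So (2.2) holds whenever the gradients of the pieces are locally Hölder.

Define the *margin* of $\bar g$ at $p$ by

$$\omega(p,\bar g)=\min\{\operatorname{dist}(\bar g,\operatorname{conv}S):\ \emptyset\ne S\subset\Gamma(p),\ |S|\le d\}, \tag{2.4}$$

with $\omega=+\infty$ if $d=0$. In the language of [11], $\omega>0$ says that the Carathéodory number of $\Gamma(p)-\bar g$ is $d+1$.

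*Strong transversality* at $p$ means that the family $(f_j'(p))_{j\in I(p)}$ is affinely independent. In that case $\omega>0$ is equivalent to the *nondegeneracy* condition $\bar g\in\operatorname{ri}\partial f(p)$. A positive margin, however, allows any number of active pieces.

**Lemma 2.2. (The margin bounds the variance)** *Let $\pi$ be a random vector with values in $\Gamma(p)$ and mean $\bar\pi$. For every unit vector $v\in\mathcal V$,*

$$\operatorname{sd}\langle\pi,v\rangle\ge\omega(p,\bar g)-\|\bar\pi-\bar g\|.$$

*Proof.* Call the right-hand side $\omega'$ and assume that it is positive. The probability vectors on $\Gamma(p)$ with mean $\bar\pi$ form a polytope, on which the variance of $\langle\pi,v\rangle$ is linear. We may thus assume that the law $s$ of $\pi$ is a vertex, so that its support $S$ is affinely independent.

The point $\bar\pi$ is at distance at least $\omega'$ from the convex hull of any $d$ or fewer points of $\Gamma(p)$. Hence $\operatorname{conv}S$ is a $d$-simplex in $\bar\pi+\mathcal V$ whose facets are at distance at least $\omega'$ from $\bar\pi$. It therefore contains $\bar\pi\pm\omega'v$. The barycentric coordinates of these two points are $s\pm h$, where $\sum_a h_a=0$ and $|h_a|\le s_a$. Consequently

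$$\omega'=\sum_{a\in S}h_a\langle a-\bar\pi,v\rangle\le\sum_{a\in S}s_a|\langle a-\bar\pi,v\rangle|\le\operatorname{sd}\langle\pi,v\rangle.\qquad∎$$

### 2.3 The margin at proximal points

For $\mu>0$, let $p_\mu(x)$ be the minimizer of $f+\frac\mu2\|\cdot-x\|^2$. It is characterized by $\mu(x-p_\mu(x))\in\partial f(p_\mu(x))$.

**Proposition 2.3. (Genericity of a positive margin)** *Assume (2.3) and fix $\mu>0$. The set $X$ of points $x$ with $\omega\big(p_\mu(x),\mu(x-p_\mu(x))\big)=0$ is Lebesgue null. If the pieces have locally Lipschitz gradients, its Hausdorff dimension is at most $n-1$.*

*Proof.* For index sets $S,T$ with $1\le|S|<|T|$, let $X_{S,T}$ consist of those $x$ for which, with $p=p_\mu(x)$,

- $S\cup T\subset I(p)$;
- $(f_j'(p))_{j\in T}$ is affinely independent;
- $\mu(x-p)\in\operatorname{conv}\{f_j'(p):j\in S\}$.

Then $X$ is the union of these finitely many sets. Each is Borel, because $p_\mu$ is continuous.

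The points at which the $f_j$, $j\in T$, agree and have affinely independent gradients form a $C^1$ manifold of dimension $n-|T|+1$. The set $X_{S,T}$ lies in the image of the product of this manifold and an $(|S|-1)$-simplex under the map $(p,t)\mapsto p+\mu^{-1}\sum_{j\in S}t_jf_j'(p)$. If the gradients are locally Lipschitz, so is this map, and the dimension bound follows.

For $C^1$ pieces we use the theorem of Caravenna and Daneri [4]. For a differentiable convex $\varphi:\Re^n\to\Re$, it states that the conditional measures of Lebesgue measure on the convex sets $Q=(\varphi')^{-1}(p)$ are equivalent to the $(\dim Q)$-dimensional Hausdorff measures on those sets. In particular, a Borel set that is null in every $Q$ for the latter measure is Lebesgue null.

Take for $\varphi$ the conjugate of $f/\mu+\frac12\|\cdot\|^2$. Then $\varphi'=p_\mu$ and $Q=p+\partial f(p)/\mu$. The set $X$ meets $Q$ in finitely many polytopes of dimension less than $\dim Q$, and misses $Q$ if $\dim Q=0$. Hence $X$ is null. ∎

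## 3 Identifying structure without the indices

The black box in this section is that of [7] with the index withheld:

$$\text{at } x^i \text{ it returns } f(x^i) \text{ and } \gamma^i=f_{j_i}'(x^i), \text{ for an undisclosed } j_i\in I(x^i). \tag{3.1}$$

Each call gives a *cut* $\ell_i(y)=f(x^i)+\langle\gamma^i,y-x^i\rangle$, which minorizes both $f$ and $f_{j_i}$. Its *error* at $p$ is $f(p)-\ell_i(p)\ge0$. We shall require that

$$f_{j_i}(p)\le f(p)\quad\text{for all } i. \tag{3.2}$$

This always holds for max-functions. It also holds in the local setting of [7], where $j_i\in I(p)$ by [7, Proposition 3.1.1].

### 3.1 The covariance of a bundle

A *weighted bundle* is a finite family of cuts $\ell_i$, $i\in\tilde I_k$, with weights $t_i^k>0$ that sum to one. We associate with it

$$g^k=\sum_it_i^k\gamma^i,\qquad e_k=f(p)-\sum_it_i^k\ell_i(p),\qquad C_k=\sum_it_i^k(\gamma^i-g^k)(\gamma^i-g^k)^\top. \tag{3.3}$$

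Second moments of gradients are a familiar tool for dimension reduction of smooth functions [5]. Here the weights will be the multipliers of the bundle subproblem.

Let $\sigma_1^k\ge\dots\ge\sigma_n^k$ be the square roots of the eigenvalues of $C_k$, and put $\sigma_0^k=+\infty$ and $\sigma_{n+1}^k=0$. Let $\mathcal W_k$ be spanned by $d$ leading eigenvectors. Since $d$ is unknown, we also define, for a computable accuracy measure $\epsilon_k>0$,

$$\tau_k=\frac1{\ln(1+1/\epsilon_k)},\qquad \mathcal V_k=\operatorname{lin}\{\text{eigenvectors of } C_k \text{ with eigenvalue}>\tau_k^2\}. \tag{3.4}$$

If $\epsilon_k\to0$, then $\tau_k\to0$ more slowly than any positive power of $\epsilon_k$.

**Lemma 3.1. (Spectral gap of the covariance)** *Let $\omega=\omega(p,\bar g)$ and $\eta_k^2=\sum_it_i^k\operatorname{dist}(\gamma^i,\Gamma(p))^2$. Then*

$$\sigma_{d+1}^k\le\eta_k,\qquad \sigma_d^k\ge\omega-\|g^k-\bar g\|-2\eta_k.$$

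*If $\sigma_d^k>0$, then $\Theta(\mathcal W_k,\mathcal V)\le\eta_k/\sigma_d^k$.*

*Proof.* Draw $i$ with probability $t_i^k$. Let $\gamma=\gamma^i$ and let $\pi$ be a point of $\Gamma(p)$ nearest to $\gamma$. For a unit vector $w$ we have $\langle C_kw,w\rangle^{1/2}=\operatorname{sd}\langle\gamma,w\rangle$, and this differs from $\operatorname{sd}\langle\pi,w\rangle$ by at most $\eta_k$. Also $\|\bar\pi-g^k\|\le\eta_k$.

If $w\in\mathcal U$, then $\langle\pi,w\rangle$ is constant, so $\langle C_kw,w\rangle^{1/2}\le\eta_k$. If $w\in\mathcal V$, Lemma 2.2 gives $\langle C_kw,w\rangle^{1/2}\ge\omega-\|g^k-\bar g\|-2\eta_k$. The Courant–Fischer theorem yields the two eigenvalue bounds.

Finally, $C_k\succeq(\sigma_d^k)^2P_{\mathcal W_k}$. Hence $\sigma_d^k\|P_{\mathcal W_k}w\|\le\eta_k$ for every unit $w\in\mathcal U$, which is the last claim. ∎

The main theorem does not depend on how the bundles are generated. In particular, the points $x^i$ need not approach $p$.

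**Theorem 3.2. (Index-free determination of the $\mathcal V$-space)** *Let $f$ satisfy (2.3), and let $\bar g\in\partial f(p)$ have margin $\omega>0$. Consider weighted bundles whose cuts come from (3.1) at points of a fixed bounded set and satisfy (3.2). Suppose that $g^k\to\bar g$ and $e_k\to0$.*

*(i) We have $\liminf_k\sigma_d^k\ge\omega$, $\ \sigma_{d+1}^k\to0$ and $\Theta(\mathcal W_k,\mathcal V(p))\to0$.*

*(ii) Suppose that $f$ is $\mathcal U$-Hölder at $p$, that $\epsilon_k\to0$ and that $e_k=O(\epsilon_k)$. Then $\mathcal V_k=\mathcal W_k$, and so $\dim\mathcal V_k=d$, for all large $k$.*

*(iii) If the pieces have locally Lipschitz gradients, then $\Theta(\mathcal W_k,\mathcal V(p))=O(\sqrt{e_k})$.*

*Proof.* Let $M$ bound the norms of all $\gamma^i$ and of the elements of $\partial f(p)$. Choose $\bar e>0$ smaller than every positive number of the form $f(p)-f_j(p)$. Since $\ell_i\le f_{j_i}$, condition (3.2) shows that

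$$f(p)-\ell_i(p)\le\bar e\quad\Longrightarrow\quad j_i\in I(p). \tag{3.5}$$

(i) By (3.5), a cut with error at most $e\le\bar e$ has $\gamma^i\in\partial_ef_{j_i}(p)$. Apply Lemma 2.1 to each piece, whose $\mathcal U$-space is $\Re^n$. This gives a function $\kappa$, with $\kappa(e)\to0=\kappa(0)$ as $e\downarrow0$, such that $\|\gamma^i-f_{j_i}'(p)\|\le\kappa(e)$ for every such cut.

By Markov's inequality, the cuts with error greater than $\sqrt{e_k}$ have total weight at most $\sqrt{e_k}$. For large $k$, therefore,

$$\eta_k^2\le\kappa(\sqrt{e_k})^2+4M^2\sqrt{e_k}\to0,$$

and Lemma 3.1 applies.

(ii) A cut with error at most $e$ has $\gamma^i\in\partial_ef(p)$. The Courant–Fischer theorem and the same splitting of the cuts give

$$(\sigma_{d+1}^k)^2\le\sum_it_i^k\|P_{\mathcal U}(\gamma^i-\bar g)\|^2\le\chi(\sqrt{e_k})^2+4M^2\sqrt{e_k}.$$

By Lemma 2.1 the right-hand side is $O(\epsilon_k^\beta)$ for some $\beta>0$. Together with (i), this gives $\sigma_{d+1}^k\le\tau_k<\sigma_d^k$ for large $k$.

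(iii) Suppose that $j=j_i\in I(p)$. Let $L>0$ be a Lipschitz constant of $f_j'$ on a ball centered at $p$ and containing $x^i$. The vector $w=(\gamma^i-f_j'(p))/L$ satisfies $\|w\|\le\|x^i-p\|$, so

$$\ell_i(p+w)\le f_j(p+w)\le f(p)+\langle f_j'(p),w\rangle+\tfrac L2\|w\|^2.$$

Rearranging,

$$\|\gamma^i-f_{j_i}'(p)\|^2\le2L\,\big(f(p)-\ell_i(p)\big). \tag{3.6}$$

As the points $x^i$ are bounded, one constant $L$ serves for all these cuts. If $j_i\notin I(p)$, then (3.5) gives $\operatorname{dist}(\gamma^i,\Gamma(p))^2\le(4M^2/\bar e)(f(p)-\ell_i(p))$. Thus $\eta_k^2=O(e_k)$, and we conclude by Lemma 3.1 and (i). ∎

**Remark.** The conclusion of [7, Theorem 3.2] follows from the proof of (i). Let $q_l^k$ be the total weight of the cuts from piece $l$. That proof shows that $\sum_{l\in I(p)}q_l^k\to1$ and that

$$\sum_{i:\,j_i=l}t_i^k\gamma^i-q_l^kf_l'(p)\to0\qquad(l\in I(p)).$$

Under strong transversality the $q_l^k$ must then tend to the positive barycentric coordinates of $\bar g$. Hence the weighted average of the subgradients from piece $l$ tends to $f_l'(p)$. No second derivatives and no bound on $|\tilde I_k|$ are involved.

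### 3.2 Application to bundle methods

Fix $x$ and $\mu>0$, and let $p=p_\mu(x)$ and $\bar g=\mu(x-p)$. The bundle procedure studied in [7] starts at $x^0=x$ and sets, for $k\ge1$,

$$x^k=\arg\min_y\{\psi_{k-1}(y)+q(y)\},\qquad\psi_{k-1}=\max_{i<k}\ell_i,\qquad q(y)=\tfrac\mu2\|y-x\|^2. \tag{3.7}$$

Take any multipliers of this quadratic program and let $\tilde I_k$ index the positive ones. This defines a weighted bundle, built from $k$ calls, with

$$g^k=\mu(x-x^k),\qquad \ell_i(x^k)=\psi_{k-1}(x^k)\quad(i\in\tilde I_k).$$

Let $\nu_k$ be the optimal value in (3.7), and put

$$F=f+q,\qquad\delta_k=F(p)-\nu_k,\qquad E_k=f(x^k)-\psi_{k-1}(x^k),\qquad G=\|\gamma^0\|.$$

The following estimates are of a classical kind (cf. [6]). They hold for any finite convex $f$ and any choice of subgradients.

**Proposition 3.3. (Basic estimates for the bundle iterates)**

*(a) For $k\ge1$, $\ \delta_k=e_k+\frac\mu2\|x^k-p\|^2=e_k+\frac1{2\mu}\|g^k-\bar g\|^2\le E_k$.*

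*(b) For $1\le a<k$, $\ \frac\mu2\|x^k-x^a\|^2\le\delta_a-\delta_k$ and $\mu\|x^k-x^a\|^2\le E_a$.*

*(c) We have $\delta_k\le G^2/(2\mu)$ and $E_k\to0$. Every iterate, including $x^0$, is within $G/\mu$ of both $x$ and $p$.*

*Proof.* (a) The quadratic $\sum_it_i^k\ell_i+q$ attains its minimum $\nu_k$ at $x^k$ and equals $F(p)-e_k$ at $p$. Moreover, $g^k-\bar g=\mu(p-x^k)$ and $E_k=F(x^k)-\nu_k\ge\delta_k$.

(b) By strong convexity,

$$F(y)\ge\psi_{k-1}(y)+q(y)\ge\nu_k+\tfrac\mu2\|y-x^k\|^2\quad\text{for all } y. \tag{3.8}$$

Use (3.8) with index $a$ at $y=x^k$. Since $\psi_{a-1}\le\psi_{k-1}$, we get $\nu_k\ge\nu_a+\frac\mu2\|x^k-x^a\|^2$, which is the first claim. With index $k$ at $y=x^a$ we get $F(x^a)\ge\nu_k+\frac\mu2\|x^k-x^a\|^2$. Adding the two inequalities gives the second claim.

(c) We have $F(x)\ge F(p)\ge\nu_k\ge\nu_1=F(x)-G^2/(2\mu)$. This bounds $\delta_k$, and hence $\|x^k-p\|$ by (a). It bounds $\|x^k-x\|$ by (3.8), and $\|x-p\|$ by strong convexity of $F$.

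By (b), $\|x^k-x^{k-1}\|\to0$. If $M$ is a Lipschitz constant of $f$ on a neighbourhood of $B_{G/\mu}(p)$, then $E_k\le f(x^k)-\ell_{k-1}(x^k)\le2M\|x^k-x^{k-1}\|\to0$. ∎

For quantitative statements we use the following hypothesis.

$(\mathcal L)$ The black box uses at most $N$ pieces during the run, and their gradients are $L$-Lipschitz on $B_{3G/\mu}(p)$, with $L>0$.

Part (a) below is the argument of [16] and [12, Proposition 4.1], which pairs two iterates lying on the same piece. Part (b) is what makes exact identification possible.

**Proposition 3.4. (Two cuts from the same piece)** *Assume (2.3), (3.1) and $(\mathcal L)$.*

*(a) We have $\delta_N\le LG^2/(2\mu^2)$, and $\delta_{k+N}\le\frac L{L+\mu}\delta_k$ for $k\ge1$.*

*(b) If $\mu>2L$, then for every $k$, two cuts in $\tilde I_k$ that come from the same piece coincide.*

*Proof.* (a) Among the indices $k,\dots,k+N$ there are $a<b$ with $j_a=j_b$. Then

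$$\delta_{k+N}\le\delta_b\le E_b\le f(x^b)-\ell_a(x^b)\le\tfrac L2\|x^b-x^a\|^2.$$

For $k=0$, use the bound $\|x^b-x^a\|\le G/\mu$, which follows from Proposition 3.3(b),(c). For $k\ge1$, Proposition 3.3(b) gives $\delta_b\le\frac L\mu(\delta_a-\delta_b)$, and $\delta_a\le\delta_k$.

(b) Let $a<b$ belong to $\tilde I_k$, with $j_a=j_b=j$. Put $D=f(x^b)-\ell_a(x^b)$. Since $\ell_a\le\psi_{b-1}$, we have $D\ge E_b\ge0$.

The affine function $\ell_a-\ell_b$ equals $-D$ at $x^b$ and vanishes at $x^k$. It therefore equals $D$ at the reflected point $z=2x^k-x^b$, which lies in $B_{3G/\mu}(p)$. Using Proposition 3.3(b),

$$D=\ell_a(z)-\ell_b(z)\le f_j(z)-\ell_b(z)\le2L\|x^k-x^b\|^2\le\frac{2L}\mu E_b\le\frac{2L}\mu D.$$

Hence $D=0$. Then $\ell_a$ supports the differentiable function $f_j$ at $x^b$, so $\ell_a=\ell_b$. ∎

**Corollary 3.5. (Identification at proximal points and at minimizers)** *Assume (2.3) and (3.1).*

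*(a) Suppose that (3.2) holds at $p=p_\mu(x)$ and that $\omega(p,\bar g)>0$. For a max-function this is so for every $\mu>0$ and almost every $x$. Then Theorem 3.2 applies to (3.7), with $\epsilon_k=E_k+2^{-k}$. If the pieces have locally Lipschitz gradients, then $\dim\mathcal V_k=d$ for large $k$ and, with $L,N$ as in $(\mathcal L)$,*

$$\Theta(\mathcal V_k,\mathcal V(p))=O\Big(\big(\tfrac L{L+\mu}\big)^{k/(2N)}\Big).$$

*(b) Let $\bar x$ minimize $f$, with $\omega(\bar x,0)>0$. Suppose that a method generates bounded query points, bounded centers $\hat x^k$, and weighted bundles satisfying (3.2) at $\bar x$. Put $\hat e_k=f(\hat x^k)-\sum_it_i^k\ell_i(\hat x^k)$. If $\hat e_k+\|g^k\|\to0$, then Theorem 3.2 applies with $p=\bar x$, $\bar g=0$ and $\epsilon_k=\hat e_k+\|g^k\|+2^{-k}$.*

*Proof.* Part (a) follows from Propositions 2.3, 3.3 and 3.4(a). For (b), the inequality $f(\bar x)\le f(\hat x^k)$ gives $e_k\le\hat e_k+\|g^k\|\,\|\hat x^k-\bar x\|$. ∎

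The quantities $\hat e_k$ and $\|g^k\|$ are those of the usual stopping test of bundle methods [2]. Part (b) can be applied along any subsequence on which they tend to zero, whatever the serious steps and deletions of cuts. Aggregation is allowed too: it suffices to carry along the matrix $\sum_it_i\gamma^i(\gamma^i)^\top$, which is linear in the weights.

### 3.3 Exact dimension without a threshold

We return to (3.7) and to the heuristic estimate of [7],

$$\mathcal V_\gamma^k=\operatorname{lin}\{\gamma^i-\gamma^{i'}:\ i,i'\in\tilde I_k\}=\operatorname{range}C_k.$$

In the experiments of [7, Section 4.4], the final bundle contained exactly one cut per active piece. For $\mu>2L$ this can be proved.

**Theorem 3.6. (Identification after $d+1$ calls)** *Assume (2.3), (3.1), (3.2) and $(\mathcal L)$, with $\mu>2L$. Suppose that strong transversality holds at $p=p_\mu(x)$ and that $\bar g\in\operatorname{ri}\partial f(p)$. Write $\omega=\omega(p,\bar g)$.*

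*(i) For all large $k$, the set $\{\gamma^i:i\in\tilde I_k\}$ consists of $d+1$ affinely independent vectors, one from each piece in $I(p)$, and*

$$\dim\mathcal V_\gamma^k=d,\qquad\Theta(\mathcal V_\gamma^k,\mathcal V(p))\le\frac{2\sqrt{2L\delta_k}}\omega. \tag{3.9}$$

*(ii) If, in addition, every piece used belongs to $I(p)$ and $\mu\ge12LG^2/\omega^2$, then these conclusions hold for every $k\ge d+1$, and*

$$\Theta(\mathcal V_\gamma^k,\mathcal V(p))\le\frac{2G}\omega\Big(\frac L\mu\Big)^{\frac12\left(1+\lfloor k/(d+1)\rfloor\right)}. \tag{3.10}$$

*Proof.* Call $k$ *good* if $\delta_k\le\omega^2/(24\mu)$ and $j_i\in I(p)$ for all $i\in\tilde I_k$. For a good $k$, (3.6) gives $\eta_k^2\le2Le_k$. By Proposition 3.3(a) and the Cauchy–Schwarz inequality,

$$\|g^k-\bar g\|+2\eta_k\le\sqrt{(2\mu+8L)\delta_k}\le\sqrt{6\mu\delta_k}\le\omega/2.$$

Lemma 3.1 then gives $\sigma_d^k\ge\omega/2$, so $C_k$ has rank at least $d$.

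On the other hand, $|I(p)|=d+1$, so by Proposition 3.4(b) the bundle has at most $d+1$ distinct cuts. It thus has exactly $d+1$, one per piece, and their subgradients are affinely independent. In particular $\mathcal V_\gamma^k=\mathcal W_k$, and (3.9) follows from Lemma 3.1. It remains to determine which $k$ are good.

(i) For $i\in\tilde I_k$ we have $\ell_i(x^k)=f(x^k)-E_k$. With $M$ as in the proof of Proposition 3.3, it follows that

$$f(p)-\ell_i(p)\le E_k+2M\|x^k-p\|\to0.$$

By (3.5), and since $\delta_k\to0$, all large $k$ are good.

(ii) We may take $N=d+1$. For $k\ge N$, Proposition 3.4(a) gives

$$\delta_k\le\frac{G^2}{2\mu}\Big(\frac L\mu\Big)^{\lfloor k/N\rfloor}\le\frac{LG^2}{2\mu^2}\le\frac{\omega^2}{24\mu}.$$

So $k$ is good. Substituting the first bound in (3.9) gives (3.10). ∎

**Corollary 3.7. (Behaviour near a nondegenerate minimizer)** *Assume (2.3) and (3.1), with locally Lipschitz gradients. Let $\bar x$ satisfy strong transversality and $0\in\operatorname{ri}\partial f(\bar x)$, and let $d=\dim\mathcal V(\bar x)$. There are $\rho,c,L>0$ and $\bar\mu>2L$ with the following property. If $\mu\ge\bar\mu$ and $\|x-\bar x\|\le\rho/\mu$, then $p=p_\mu(x)$ satisfies $I(p)=I(\bar x)$, and for all $k\ge d+1$,*

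$$\dim\mathcal V_\gamma^k=\dim\mathcal V(p)=d,\qquad\Theta(\mathcal V_\gamma^k,\mathcal V(p))\le c\,(L/\mu)^{\frac12(1+\lfloor k/(d+1)\rfloor)}.$$

*Proof.* Let $\rho=\min\{1,\omega(\bar x,0)/4\}$. Choose $R,L,M>0$ such that on $B_R(\bar x)$ we have $I(y)\subset I(\bar x)$, and the gradients $f_j'(y)$, $j\in I(\bar x)$, are affinely independent, $L$-Lipschitz, bounded by $M$, and within $\rho$ of $f_j'(\bar x)$. Take

$$\bar\mu>\max\{2L,\ 3LM^2/\rho^2,\ (2\rho+3M)/R\}.$$

From $F(p)\le F(\bar x)$ and $f(\bar x)\le f(p)$ we get $\|p-x\|\le\|\bar x-x\|$. Hence $\|\bar g\|\le\rho$. Also $G\le M$ and $B_{3G/\mu}(p)\subset B_R(\bar x)$, so all pieces used lie in $I(\bar x)$.

For every nonempty proper subset $S$ of $I(\bar x)$,

$$\operatorname{dist}\big(\bar g,\operatorname{conv}\{f_j'(p):j\in S\}\big)\ge\omega(\bar x,0)-2\rho\ge2\rho.$$

Since $\bar g\in\operatorname{conv}\Gamma(p)$, this forces $I(p)=I(\bar x)$ and $\omega(p,\bar g)\ge2\rho$. Theorem 3.6(ii) now gives the claim with $c=M/\rho$. ∎

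A radius of order $1/\mu$ is unavoidable here: for $f(y)=|y|$ one has $p_\mu(x)=0$ only when $|x|\le1/\mu$.

**Example 3.8. (The constant $2$ is sharp)** Let $f(y)=\frac L2y^2$ on $\Re$, with $r=L/\mu\in(\frac12,1)$ and $x=1+\mu/L$. Then $p=\mu/L$. Put $s_k=x^k-p$, so that $s_0=1$.

Since $\ell_i(y)=f(y)-\frac L2(y-x^i)^2$, the optimality condition for (3.7) reads $s_k=-r\sum_it_i^ks_i$, with weights carried by the earlier points nearest to $s_k$. With $c=(1-r)/2$, we claim that

$$s_{2j}=c^j,\qquad s_{2j+1}=-rc^j.$$

We argue by induction. The earlier point nearest to $-rc^j$ is $s_{2j}$, because $(1+r)c<r(1-c)$. So $s_{2j+1}=-rc^j$ satisfies the condition with a single weight. Next, $c^{j+1}$ is the midpoint of $s_{2j}$ and $s_{2j+1}$, and no earlier point lies between them. It satisfies the condition with the positive weights $1-\frac1{2r}$ and $\frac1{2r}$.

Thus $\mathcal V_\gamma^k=\Re$ for every even $k\ge2$, although $\mathcal V(p)=\{0\}$. The heuristic fails on this function for each $\mu\in(L,2L)$, while the estimate (3.4) is eventually correct by Corollary 3.5.

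## 4 Identifying structure of general convex functions

From now on $f:\Re^n\to\Re$ is any convex function, and the black box may return any subgradient. In this generality the iterations (3.7) need not determine $\mathcal V(p)$.

**Example 4.1. (Limits of the bundle information)**

(a) Let $f(y)=\|y\|$ with $n\ge2$, let $0<\|x\|<1/\mu$, and put $a=x/\|x\|$. Then $\gamma^0=a$, $\gamma^1=-a$, and $x^k=0=p$ for $k\ge2$. If the black box returns $0$ at the origin, the whole run is also a run for $|\langle a,\cdot\rangle|$. The two $\mathcal V$-spaces have dimensions $n$ and $1$.

(b) Let $f(y)=|y_1|+|y_2|$ and $x=(c,c)$ with $0<c<1/\mu$. If the black box returns $(1,1)$ at the origin, the run is also a run for $|y_1+y_2|$. Here $\bar g$ is interior to $\partial f(0)$, but its margin is zero. So the margin condition in Theorem 3.2 cannot be replaced by nondegeneracy alone.

Extra calls are therefore necessary. We adapt the classical way of finding the affine hull of a polytope from a linear optimization oracle [8]. The role of that oracle is played by subgradients at nearby points, as in gradient sampling [3].

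Fix a run of (3.7). Put $\epsilon_k=E_k+2^{-k}$ and $r_k=\epsilon_k^{1/4}$, and let $\tau_k$ be as in (3.4).

**Probing at $x^k$.** Set $W_0=\{0\}$. For $j=1,\dots,n$:

1. Choose unit directions in $W_{j-1}^\perp$ by one of two rules. Rule (D) takes an orthonormal basis. Rule (R) takes one uniformly distributed direction.
2. For each direction $u$, obtain subgradients $\gamma^\pm$ at $x^k\pm r_ku$ and form $z(u)=\gamma^+-\gamma^-$.
3. Let $z_j$ be a vector $z(u)$ farthest from $W_{j-1}$, and let $\beta_j$ be its distance to $W_{j-1}$.
4. If $\beta_j\le\tau_k$, stop and return $W_{j-1}$. Otherwise set $W_j=W_{j-1}+\Re z_j$.

If no stop occurs, return $W_n$. The probes are not added to the bundle.

**Theorem 4.2. (Determination of the $\mathcal V$-space of any convex function)** *Let $f:\Re^n\to\Re$ be convex, let $x\in\Re^n$ and $\mu>0$ be arbitrary, and put $p=p_\mu(x)$ and $d=\dim\mathcal V(p)$.*

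*(i) Under rule (D), the space $W_d$ is constructed for all large $k$, and $\Theta(W_d,\mathcal V(p))\to0$ as $k\to\infty$. Under rule (R), it is constructed with probability tending to one, and the convergence holds in probability.*

*(ii) Suppose that $f$ is $\mathcal U$-Hölder at $p$. Under rule (D), for all large $k$, probing returns $W_d$ after at most $2n(d+1)$ calls. Under rule (R), with probability tending to one, it returns $W_d$ after at most $2(d+1)$ calls.*

*Proof.* By Proposition 3.3, $r_k\to0$ and $\|x^k-p\|\le\sqrt{2\epsilon_k/\mu}=o(r_k)$. For large $k$ all probes therefore lie in $B_{2r_k}(p)$, inside a fixed open ball on which $f$ is $M$-Lipschitz. Their cuts have error at most $4Mr_k$ at $p$, so

$$\|P_{\mathcal U}z(u)\|\le2\chi_k,\qquad\text{where }\chi_k:=\chi(4Mr_k)\to0. \tag{4.1}$$

For $g,g'\in\partial f(p)$, monotonicity of $\partial f$ gives

$$\langle\gamma^+-g,\,x^k+r_ku-p\rangle\ge0,\qquad\langle\gamma^--g',\,x^k-r_ku-p\rangle\ge0.$$

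The set $\partial f(p)-\partial f(p)$ contains a ball of $\mathcal V$ centered at $0$, of some radius $w>0$. Add the two inequalities and maximize over $g,g'$. Since $u\perp W_{j-1}$, we obtain

$$\operatorname{dist}(z(u),W_{j-1})\ge\langle z(u),u\rangle\ge w\|P_{\mathcal V}u\|-4M\|x^k-p\|/r_k. \tag{4.2}$$

Call a probing run *$\theta$-regular* if, at each executed stage $j\le d$, some chosen direction has $\|P_{\mathcal V}u\|\ge\theta$. At such a stage $\dim W_{j-1}<d$, so $\mathcal V\cap W_{j-1}^\perp$ contains a unit vector $v$, and $\|P_{\mathcal V}u\|\ge|\langle u,v\rangle|$.

Under rule (D), every run is thus $n^{-1/2}$-regular. Under rule (R), conditionally on the earlier stages, $\langle u,v\rangle$ is distributed as one coordinate of a uniform unit vector in dimension $n-j+1$. So the probability that the run is not $\theta$-regular tends to zero with $\theta$, uniformly in $k$.

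It therefore suffices to fix $\theta>0$ and prove the claims uniformly over $\theta$-regular runs.

By (4.2), for large $k$ we have $\beta_j\ge w\theta/2>\tau_k$ for $j=1,\dots,d$. Hence $W_d$ is constructed. If $d\ge1$, the singular values of $Z=[z_1,\dots,z_d]$ have product $\beta_1\cdots\beta_d$, and each is at most $2M\sqrt d$. The least of them is thus at least some $c>0$ independent of $k$. Every unit vector of $W_d$ has the form $Za$ with $\|a\|\le1/c$, so (4.1) yields

$$\Theta(W_d,\mathcal V)\le2\sqrt d\,\chi_k/c.$$

If $d=0$, then $W_d=\mathcal V$. This proves (i).

For (ii), if $d=n$ then $W_n$ is returned. If $d<n$, then

$$\beta_{d+1}\le\|P_{\mathcal U}z_{d+1}\|+\Theta(W_d,\mathcal V)\,\|z_{d+1}\|=O(\chi_k).$$

Under (2.2), Lemma 2.1 bounds $\chi_k$ by a multiple of a positive power of $\epsilon_k$. Hence $\beta_{d+1}\le\tau_k$ for large $k$, and $W_d$ is returned. Each stage uses at most $2n$ calls under (D) and two calls under (R). ∎

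Finally, no other deterministic method removes the need for a regularity assumption in (ii), even when $p$ is known.

**Proposition 4.3. (The dimension is not identifiable in general)** *Consider a deterministic procedure that outputs integers $d_1,d_2,\dots$, each after finitely many black-box calls. There is an even convex function $f:\Re\to\Re$ for which, when the black box returns the subgradient $0$ at the origin, $d_k\ne\dim\mathcal V(0)$ for infinitely many $k$.*

*Proof.* Suppose that the procedure is eventually correct on every even convex function. Consider functions $f(y)=\int_0^{|y|}a(s)\,ds$, with $a:[0,\infty)\to[0,\infty)$ continuous and strictly increasing. For these, $\dim\mathcal V(0)$ is $0$ if $a(0)=0$, and $1$ otherwise.

Given $\rho>0$, let $A\in(0,a(\rho))$ be the mean of $a$ on $[0,\rho]$. For any $a_0\in[0,A)$ we may replace $a$ on that interval by

$$a_0+(a(\rho)-a_0)(s/\rho)^\lambda,$$

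with $\lambda>0$ chosen to preserve the mean. So we can switch $\dim\mathcal V(0)$, staying in the class, without changing $f$ at $0$ or outside $(-\rho,\rho)$.

Start with any $f^{(1)}$ in the class, $k_0=0$ and $\rho_0=1$. Given $f^{(i)}$, run the procedure on it up to an index $k_i>k_{i-1}$ at which the output is correct. Choose $\rho_i\in(0,\rho_{i-1}/2)$ smaller than the modulus of every nonzero query made so far. Switch the dimension inside $(-\rho_i,\rho_i)$ to obtain $f^{(i+1)}$.

The sequence $f^{(i)}$ is eventually constant at each point. Its limit $f$ is even and convex, and agrees with $f^{(i)}$ at $0$ and outside $(-\rho_i,\rho_i)$. The run on $f$ therefore coincides with the run on $f^{(i)}$ up to output $k_i$. Hence the outputs $d_{k_i}$ on $f$ alternate between $0$ and $1$, a contradiction. ∎

## References

[1] G. Bareilles, F. Iutzeler, and J. Malick. Harnessing structure in composite nonsmooth minimization. arXiv:2206.15053, 2022.

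[2] J.F. Bonnans, J.Ch. Gilbert, C. Lemaréchal, and C. Sagastizábal. *Numerical Optimization: Theoretical and Practical Aspects.* Springer, second edition, 2006.

[3] J.V. Burke, A.S. Lewis, and M.L. Overton. Approximating subdifferentials by random sampling of gradients. *Mathematics of Operations Research*, 27:567–584, 2002.

[4] L. Caravenna and S. Daneri. The disintegration of the Lebesgue measure on the faces of a convex function. *Journal of Functional Analysis*, 258:3604–3661, 2010.

[5] P.G. Constantine, E. Dow, and Q. Wang. Active subspace methods in theory and practice: applications to kriging surfaces. *SIAM Journal on Scientific Computing*, 36:A1500–A1524, 2014.

[6] R. Correa and C. Lemaréchal. Convergence of some algorithms for convex minimization. *Mathematical Programming*, 62:261–275, 1993.

[7] A. Daniilidis, C. Sagastizábal, and M. Solodov. Identifying structure of nonsmooth convex functions by the bundle technique. *SIAM Journal on Optimization*, 20:820–840, 2009. Numbering follows the preprint of July 2008.

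[8] J. Edmonds, L. Lovász, and W.R. Pulleyblank. Brick decompositions and the matching rank of graphs. *Combinatorica*, 2:247–274, 1982.

[9] C. Lemaréchal, F. Oustry, and C. Sagastizábal. The $\mathcal U$-Lagrangian of a convex function. *Transactions of the American Mathematical Society*, 352:711–729, 2000.

[10] A.S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM Journal on Optimization*, 13:702–725, 2002.

[11] A.S. Lewis and C.J.S. Wylie. A simple Newton method for local nonsmooth optimization. arXiv:1907.11742, 2019.

[12] Z. Lin and Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

[13] S. Liu. $\varepsilon$-$\mathcal{VU}$ spaces and approximate leaves for sublinear composite functions. arXiv:2610.25083, 2026.

[14] R. Mifflin and C. Sagastizábal. Proximal points are on the fast track. *Journal of Convex Analysis*, 9:563–579, 2002.

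[15] R. Mifflin and C. Sagastizábal. A $\mathcal{VU}$-algorithm for convex minimization. *Mathematical Programming*, 104:583–608, 2005.

[16] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces. Preprint, 2025.
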